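\documentclass[10pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\MNG}{M_{\mathrm{NG}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp connectivity bounds for level sets of modularity eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Community detection, modularity matrix, nodal domains, algebraic connectivity.

\MSC 05C50, 05C40, 15A18
\end{keyword}

\begin{abstract}
Fasino and Tudisco proved that a leading eigenvector of a generalized modularity matrix, suitably oriented and divided entrywise by a Perron vector, has connected superlevel sets at all nonpositive thresholds. We determine how well connected these sets must be. For every threshold strictly below an explicit nonnegative critical value, we give lower bounds on the algebraic connectivity and on the sparsest cut of the induced subgraph, weighted by the Perron vector. As functions of the relative position of the threshold, both bounds are best possible, already for Newman--Girvan matrices of simple regular graphs. The spectral bound extends to all eigenvectors. As a special case we obtain a sharp, unweighted quantitative form of Fiedler's connectivity theorem for negative thresholds.
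\end{abstract}

\maketitle

\section{Introduction}

Suppose that an algorithm has picked a group of nodes out of a network and presents it as a community. The least we can ask is that the group be connected. However, two dense clusters tied by a single edge pass that test, and nobody would call their union one community. What we really want to know is that the group cannot be split cheaply. For this reason, internal expansion is a standard criterion for the quality of a cluster \cite{KVV}.

A widely used way of choosing the group is to threshold the leading eigenvector of a modularity matrix \cite{Newman,NG}. Fasino and Tudisco \cite{FT16} showed that many such matrices have the form $A+W-\sigma vv^\T$, and their main theorem guarantees that, for the right orientation of the eigenvector and a nonpositive threshold, the selected nodes induce a connected subgraph. Like the theorem of Fiedler \cite{Fiedler75} on which it is modelled, that result does not distinguish a tightly knit subgraph from a barely connected one.

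Here we replace connectedness by two sharp inequalities. We identify a critical threshold $t_0$, which is nonnegative for the orientation used in \cite{FT16}, and we consider any threshold $t<t_0$. Let $t_1$ be the largest entry of the eigenvector after division by the Perron vector of $A+W$, let $r=(t_0-t)/(t_1-t_0)$, and let $\delta>0$ be the difference between the leading eigenvalues of $A+W$ and of the modularity matrix. We prove that the selected subgraph, weighted by the Perron vector, has algebraic connectivity at least
$$
   \frac{\tau^2}{1+\tau^2}\,\delta, \qquad\text{where}\quad \tau e^{\pi\tau/2}=r,
$$
and that each of its cuts has sparsity at least $\delta r^2/(1+r)^2$. Neither factor can be improved, for any $r>0$. The Perron weights are constant for the Laplacian of any graph and for the Newman--Girvan matrix of a regular graph. For irregular graphs we also prove bounds free of Perron weights for the cluster returned by Newman's method, provided that the leading eigenvector is not orthogonal to the degree vector.

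The rest of this section fixes the notation. Section \ref{sec:motivations} reviews the earlier results and defines the quantities to be estimated. Section \ref{sec:main} contains the main theorem and its applications to spectral clustering. Section \ref{sec:sharp} constructs graphs showing that the bounds are optimal, and Section \ref{sec:conclusions} collects some open questions.

\subsection{Notations and preliminaries}

Throughout, $G$ is a connected undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with nonnegative symmetric adjacency matrix $A=(a_{ij})$. Weights and loops are allowed, unless $G$ is said to be simple. We use the following symbols.
\begin{itemize}
\item The all-ones vector is $\one$, the degree vector is $d=A\one$, and $D=\Diag(d)$. Inequalities between vectors hold entrywise, and $x_{\max}=\max_i x_i$.
\item For $S,T\subseteq V$ we put $\vol S=\sum_{i\in S}d_i$ and $e(S,T)=\sum_{i\in S,\,j\in T}a_{ij}$. The subgraph induced by $S$ is $G(S)$.
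\item The eigenvalues of a symmetric matrix $B$ are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$.
\item The algebraic connectivity $a(G)$ is the second smallest eigenvalue of the Laplacian $D-A$ \cite{Fiedler73}. Its eigenvectors are the Fiedler vectors.
\end{itemize}
Besides the Perron--Frobenius and Courant--Fischer theorems, we need three standard facts.
\begin{itemize}
\item (Weyl's inequality) If $B$ is symmetric of order $n$ and $k<n$, then
\begin{equation}\label{eq:Weyl}
   \lambda_{k+1}(B+vv^\T)\le\lambda_k(B).
\end{equation}
\item (Ground state identities, see e.g.\ \cite{FS}) Let $K$ be symmetric, with the same off-diagonal entries as $A$. Given $y>0$, put $Y=\Diag(y)$, $w_{ij}=a_{ij}y_iy_j$ and $p_i=y_i(Ky)_i$. Expanding the left-hand sides shows that, for all $g\in\R^n$,
\begin{align}
   y_i(KYg)_i&=p_ig_i+\sum_j w_{ij}(g_j-g_i),\label{eq:gs1}\\
   (Yg)^\T K(Yg)&=\sum_i p_ig_i^2-\sum_{i<j}w_{ij}(g_i-g_j)^2.\label{eq:gs2}
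\end{align}
\item (Oscillation theorem \cite{GK}) A symmetric tridiagonal matrix with negative entries next to the diagonal has simple eigenvalues, and the eigenvector of the $j$-th smallest one has exactly $j-1$ sign changes.
\end{itemize}

\section{Motivations and overview}\label{sec:motivations}

Following \cite[Def.\ 2.1]{FT16}, a \emph{generalized modularity matrix} of $G$ is a matrix
$$
   M=A+W-\sigma vv^\T,
$$
with $W$ real diagonal, $v\ge0$ nonzero, and $\sigma>0$. The basic examples are the Newman--Girvan matrix $\MNG=A-dd^\T/\vol V$ and its normalization $D^{-1/2}\MNG D^{-1/2}$. We write $m_G=\lambda_1(M)$. The eigenvalue $\lambda_1(A+W)$ is simple and has a positive eigenvector, which we call the Perron vector, and
\begin{equation}\label{eq:strict}
   m_G<\lambda_1(A+W),
\end{equation}
see \cite[Lemmas 3.1 and 3.2]{FT16}.

\subsection{Connectedness of level sets}

The statement we are going to strengthen is the following one.

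\begin{theorem}[{\cite[Thm.\ 3.5]{FT16}}]\label{thm:FT}
Let $M$ be a generalized modularity matrix, let $x$ be an eigenvector of $m_G$ with $v^\T x\ge0$, and let $y$ be the Perron vector of $A+W$. For each $t\le0$, the set $\{i:x_i\ge ty_i\}$ induces a connected subgraph.
\end{theorem}

The Laplacian case is due to Fiedler \cite{Fiedler75}. Most refinements of Fiedler's theorem count components: they bound the number of nodal domains of higher eigenvectors \cite{DGLS}, or treat multiple eigenvalues and zero entries \cite{FLS,UZ}. For $\MNG$, the positive nodal domains of all eigenvectors are counted in \cite[Thms.\ 4.1 and 4.2]{FT14}. A different kind of information is given in \cite{FT17}, where nodal domains of the normalized matrix are shown to have positive modularity under suitable conditions. That concerns the separation of a cluster from its complement, and not the cuts inside it.

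\subsection{Quantitative results}

The closest earlier work that we know is the quantitative nodal theorem of Lov\'asz \cite{Lovasz}. For a Fiedler vector $x$ of a simple graph, it states that the positive and negative supports of $x$ have edge expansion at least half the difference between the third and the second smallest Laplacian eigenvalues, when node $i$ has weight $x_i^2$ and edge $ij$ has weight $|x_ix_j|$. There is also a version for higher eigenvectors. The bound vanishes when $a(G)$ is multiple, and the weights suppress the nodes where $x$ is small. Lov\'asz points out that the assertion is false without those weights.

In our bounds the weights do not depend on $x$, and the eigenvalue of $x$ need not be separated from the next one. We require instead that the threshold stay strictly below the critical value, which is zero for a Fiedler vector. So neither result contains the other. We also mention that clusters with guaranteed internal expansion are produced by algorithms designed for the purpose \cite{OGT,SZZ}, whereas we deal with the level sets themselves, without any postprocessing.

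\subsection{Measures of internal connectivity}

\begin{definition}\label{def:measures}
Let $y>0$, let $w_{ij}=a_{ij}y_iy_j$, and let $S\subseteq V$ be a nonempty set whose nodes carry masses $\nu_i>0$. For $h\in\R^S$ put
$$
   \En_S(h)=\sum_{i,j\in S,\ i<j}w_{ij}(h_i-h_j)^2 .
$$
We denote by $0=\kappa_1(S)\le\kappa_2(S)\le\cdots$ the eigenvalues of $\En_S$ relative to the form $\sum_{i\in S}\nu_ih_i^2$. With $\nu(T)=\sum_{i\in T}\nu_i$, the \emph{sparsest cut value} of $S$ is
$$
   \psi(S)=\min_{\emptyset\ne T\subsetneq S}\
   \frac{\nu(S)}{\nu(T)\,\nu(S\setminus T)}\sum_{i\in T,\ j\in S\setminus T}w_{ij}.
$$
We set $\kappa_j(S)=\infty$ if $j>|S|$, and $\psi(S)=\infty$ if $|S|=1$.
\end{definition}

The graph $G(S)$ has at most $k$ components exactly when $\kappa_{k+1}(S)>0$. If $y=\one$ and all masses are $1$, then $\kappa_2(S)=a(G(S))$. Testing on vectors with two values gives $\kappa_2(S)\le\psi(S)$. None of these quantities decreases when masses are reduced, and all are divided by $c$ when the masses are multiplied by $c$.

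\begin{definition}\label{def:Phi}
For $r>0$ let $\tau$ be the positive solution of $\tau e^{\pi\tau/2}=r$. We put
$$
   \Phi(r)=\frac{\tau^2}{1+\tau^2},\qquad \Phi(\infty)=1 .
$$
\end{definition}

The function $\Phi$ is continuous and increasing on $(0,\infty]$, with $\Phi(r)\sim r^2$ as $r\to0$ and $\Phi(1)\approx0.18$.

\section{Connectivity of level sets}\label{sec:main}

To estimate $\kappa_2(S)$ we multiply a test vector on $S$ by a cutoff that vanishes at the threshold, extend it by zero, and use the spectral information available on the whole graph. The cutoff loses the nodes close to the threshold. We recover them from the eigenvalue equation, multiplied by the square of the test vector. The latter device is familiar from the Lyapunov function approach to Poincar\'e inequalities \cite{BBCG,TM}, where it is used in the opposite direction, to pass from a subset to the whole space. The sharp constant comes from matching the cutoff with the multiplier, and we start with that.

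Fix $0<r<\infty$, take $\tau$ from Definition \ref{def:Phi}, and let $\alpha=\arctan\tau$ and $\gamma=\sin^2\alpha=\Phi(r)$. For $0\le\theta\le\pi/2$ define
\begin{equation}\label{eq:XR}
   X(\theta)=e^{-\tau\theta}\sin(\theta-\alpha),\qquad
   R(\theta)=e^{\tau\theta}\sin(\theta+\alpha).
\end{equation}
The addition formulas give
\begin{equation}\label{eq:XRid}
   XR=\sin^2\theta-\gamma,\qquad
   X'=e^{-\tau\theta}\,\frac{\cos\theta}{\cos\alpha},\qquad
   R'=e^{\tau\theta}\,\frac{\cos\theta}{\cos\alpha}.
\end{equation}
Hence both functions are strictly increasing, $R\ge\sin\alpha$, and $X$ maps $[0,\pi/2]$ onto $[-\sin\alpha,\ r^{-1}\sin\alpha]$.

\begin{lemma}\label{lem:edge}
Let $\theta_1,\theta_2\in[0,\pi/2]$ and write $X_i=X(\theta_i)$, $R_i=R(\theta_i)$, $q_i=\sin\theta_i$. For all real $h_1,h_2$,
\begin{equation}\label{eq:inner}
   (h_1-h_2)^2\ge(q_1h_1-q_2h_2)^2+(X_2-X_1)(R_1h_1^2-R_2h_2^2).
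\end{equation}
Moreover, for all $s\le-\sin\alpha$,
\begin{equation}\label{eq:outer}
   0\ge q_1^2+(s-X_1)R_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=(X_2-X_1)(R_2-R_1)\ge0$. By \eqref{eq:XRid} we have $\cos^2\theta=(1-\gamma)X'R'$. Integrating $\cos\theta$ between $\theta_1$ and $\theta_2$ and using the Cauchy--Schwarz inequality, we get
$$
   (q_1-q_2)^2\le(1-\gamma)\Delta .
$$
Since $q_i^2-X_iR_i=\gamma$, the left side of \eqref{eq:inner} minus its right side is the quadratic form of
$$
   \begin{pmatrix}1-\gamma-X_2R_1&q_1q_2-1\\ q_1q_2-1&1-\gamma-X_1R_2\end{pmatrix}.
$$
The trace of this matrix is $(1-q_1^2)+(1-q_2^2)+\Delta\ge0$. The product of its diagonal entries is
\begin{align*}
   (1-\gamma-X_1R_1)(1-\gamma-X_2R_2)+(1-\gamma)\Delta
   &\ge(1-q_1^2)(1-q_2^2)+(q_1-q_2)^2\\
   &=(1-q_1q_2)^2 .
\end{align*}
So the determinant is nonnegative too, and \eqref{eq:inner} follows. The right side of \eqref{eq:outer} equals $\gamma+sR_1\le\gamma-\sin^2\alpha=0$.
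\end{proof}

In the next two lemmas, $y$ is an arbitrary positive vector and $u$ need not be an eigenvector.

\begin{lemma}\label{lem:spectral}
Let $K$ be a symmetric matrix with the same off-diagonal entries as $A$ and with at most $k$ positive eigenvalues. Let $y>0$, $u\in\R^n$ and $\ep,\beta>0$ satisfy
$$
   Ku\ge0,\qquad u\le\beta y .
$$
Suppose that $S=\{i:u_i\ge-\ep y_i\}$ is nonempty and carries masses with
\begin{equation}\label{eq:masses}
   0<\nu_i\le y_i(Ky)_i+\ep^{-1}y_i(Ku)_i .
\end{equation}
Then $\kappa_{k+1}(S)\ge\Phi(\ep/\beta)$.
\end{lemma}

\begin{proof}
Take $r=\ep/\beta$. Multiplying $u$, $\ep$ and $\beta$ by one positive number changes neither the hypotheses nor the claim, so we assume $\ep=\sin\alpha$. Put $f_i=u_i/y_i$. For $i\in S$ the number $f_i$ lies in $[-\ep,\beta]$, which is the range of $X$. Write $f_i=X(\theta_i)$, $q_i=\sin\theta_i$ and $R_i=R(\theta_i)$.

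Given $h\in\R^S$, define $g_i=q_ih_i$ for $i\in S$ and $g_i=0$ otherwise. If $i,j\in S$, then \eqref{eq:inner} reads
$$
   (h_i-h_j)^2\ge(g_i-g_j)^2+(f_j-f_i)R_ih_i^2+(f_i-f_j)R_jh_j^2 .
$$
If $i\in S$ and $j\notin S$, then $f_j<-\sin\alpha$, and \eqref{eq:outer} gives
$$
   0\ge(g_i-g_j)^2+(f_j-f_i)R_ih_i^2 .
$$
Multiply by $w_{ij}$ and sum over all these unordered pairs, to obtain
$$
   \En_S(h)\ge\En_V(g)+\sum_{i\in S}R_ih_i^2\sum_{j\in V}w_{ij}(f_j-f_i).
$$
By \eqref{eq:gs1} the inner sum is $y_i(Ku)_i-p_if_i$. Rewriting $\En_V(g)$ by means of \eqref{eq:gs2}, we arrive at
$$
   \En_S(h)+(Yg)^\T K(Yg)\ge\sum_{i\in S}\bigl[p_i(q_i^2-R_if_i)+R_iy_i(Ku)_i\bigr]h_i^2 .
$$
Now $q_i^2-R_if_i=\gamma$, $R_i\ge\sin\alpha=\gamma/\ep$, and $Ku\ge0$. Thus \eqref{eq:masses} yields
$$
   \En_S(h)+(Yg)^\T K(Yg)\ge\gamma\sum_{i\in S}\nu_ih_i^2 .
$$
Asking $Yg$ to be orthogonal to the eigenvectors of the positive eigenvalues of $K$ imposes at most $k$ linear conditions on $h$. Under these conditions $(Yg)^\T K(Yg)\le0$, and the Courant--Fischer theorem gives $\kappa_{k+1}(S)\ge\gamma$.
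\end{proof}

For cuts a better constant is available. The proof compresses $K$ onto the pieces of a vector, as is customary in nodal theorems \cite{DGLS,Lovasz}, and adds an estimate of the flux across the cut, which removes the entries of that vector from the final bound.

\begin{lemma}\label{lem:cut}
If the hypotheses of Lemma \ref{lem:spectral} hold with $k=1$, then $\psi(S)\ge\rho^2$, where $\rho=\ep/(\ep+\beta)$.
\end{lemma}

\begin{proof}
We may assume that the upper bound in \eqref{eq:masses} is an equality, so that $\nu_i\ge p_i$ on $S$. Let $z_i=(u_i/y_i+\ep)/(\ep+\beta)$. Then $0\le z_i\le1$ on $S$, $z_i<0$ outside $S$, and
\begin{equation}\label{eq:z}
   y_i(KYz)_i=\rho\nu_i\qquad(i\in S).
\end{equation}
Split $S$ into nonempty sets $T_1,T_2$ and put $P_l=\sum_{i\in T_l}\nu_iz_i$. With sums running over $i\in T_1$ and $j\in T_2$, define
$$
   C=\sum w_{ij},\qquad C_z=\sum w_{ij}z_iz_j,\qquad F=\sum w_{ij}(z_j-z_i).
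$$
Exchanging $T_1$ and $T_2$ if necessary, we have $F\ge0$. From $(1+z_i)(1-z_j)\ge0$ we get $C\ge C_z+F$.

Sum \eqref{eq:z} over $T_l$ and use \eqref{eq:gs1}. Edges inside $T_l$ cancel, and edges leaving $S$ contribute nonpositive terms. Hence
\begin{equation}\label{eq:flux}
   P_1\ge\rho\nu(T_1)-F,\qquad P_2\ge\rho\nu(T_2)+F>0 .
\end{equation}

Next, let $\zeta_l$ agree with $Yz$ on $T_l$ and vanish elsewhere. We have $\zeta_1^\T K\zeta_2=C_z$ and $\zeta_l^\T KYz=\rho P_l$. Since $z<0$ outside $S$, it follows that $\zeta_l^\T K\zeta_l\ge\rho P_l-C_z$. As $K$ has at most one positive eigenvalue, the $2\times2$ matrix $(\zeta_l^\T K\zeta_m)$ is not positive definite, and so neither is
$$
   \begin{pmatrix}\rho P_1-C_z&C_z\\ C_z&\rho P_2-C_z\end{pmatrix}.
$$
Writing $H(a,b)=ab/(a+b)$, we deduce $C_z\ge\rho H(P_1,P_2)$, for otherwise the diagonal entries and the determinant would all be positive.

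For $a\ge0$ and $b>0$, both partial derivatives of $H$ lie in $[0,1]$. Therefore \eqref{eq:flux} implies $H(P_1,P_2)\ge\rho H(\nu(T_1),\nu(T_2))-F$. Altogether,
$$
   C\ge\rho^2H(\nu(T_1),\nu(T_2))+(1-\rho)F\ge\rho^2\,\frac{\nu(T_1)\,\nu(T_2)}{\nu(S)},
$$
as required.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $M=A+W-\sigma vv^\T$ be a generalized modularity matrix, let $x$ be an eigenvector of $\lambda_k(M)$, and let $y$ be the Perron vector of $A+W$. Put
$$
   \delta=\lambda_1(A+W)-\lambda_k(M),\qquad
   t_0=\min_i\frac{\sigma(v^\T x)\,v_i}{\delta\,y_i},\qquad
   t_1=\max_i\frac{x_i}{y_i}.
$$
Then $\delta>0$ and $t_0\le t_1$, and $t_0\ge0$ whenever $v^\T x\ge0$. The sets $S_t=\{i:x_i\ge ty_i\}$, with edge weights $a_{ij}y_iy_j$ and masses $y_i^2$, have the following properties.
\begin{enumerate}
\item[(a)] For every $t<t_0$,
$$
   \kappa_{k+1}(S_t)\ge\delta\,\Phi\Bigl(\frac{t_0-t}{t_1-t_0}\Bigr),
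$$
where the quotient is read as $\infty$ if $t_1=t_0$.
\item[(b)] If $k=1$ then, for every $t<t_0$,
$$
   \psi(S_t)\ge\delta\,\Bigl(\frac{t_0-t}{t_1-t}\Bigr)^2 .
$$
\item[(c)] For every $t\le t_0$, the graph $G(S_t)$ has at most $k$ components.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:strict} we have $\delta>0$, and the assertion on the sign of $t_0$ follows. The matrix $K=A+W-\lambda_k(M)I$ has at most $k$ positive eigenvalues by \eqref{eq:Weyl}. Moreover $Ky=\delta y$ and $Kx=\sigma(v^\T x)v$. By the choice of $t_0$, the vector $u=x-t_0y$ satisfies $Ku\ge0$. Then $\delta y^\T u=y^\T Ku\ge0$, so $u$ has a nonnegative entry. This means that $t_0\le t_1$, and that $S_t$ is nonempty for $t\le t_0$.

Let $t<t_0$. The hypotheses of Lemma \ref{lem:spectral} hold with $\ep=t_0-t$, $S=S_t$, $\nu_i=\delta y_i^2$ and any $\beta>t_1-t_0$. Apply Lemmas \ref{lem:spectral} and \ref{lem:cut}, divide the masses by $\delta$, and let $\beta$ decrease to $t_1-t_0$. This proves (a) and (b). Finally, (c) follows from (a), because $S_{t_0}=S_t$ for all $t<t_0$ close enough to $t_0$.
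\end{proof}

Theorem \ref{thm:FT} is the case $k=1$, $v^\T x\ge0$, $t\le0$ of part (c). If $v>0$ and $v^\T x>0$ then $t_0>0$, so that (a) and (b) apply to the nodal domain $\{i:x_i\ge0\}$ itself. Part (c) alone could also be reached by applying the qualitative arguments of \cite{FT14,FT16} to $x-t_0y$. The substance of the theorem lies in (a) and (b).

\begin{remark}\label{rem:threshold}
The range $t\le t_0$ in (c) cannot be enlarged in general. Take the example of \cite[Rem.\ 3.6]{FT16} with three leaves, that is, a star with a loop of weight $\sqrt3$ at each node. Listing the center first, $x=(0,1,1,-2)^\T$ is a leading eigenvector of $\MNG$ and $y=(\sqrt3,1,1,1)^\T$. Here $t_0=0$, and $S_t$ consists of two nonadjacent nodes for all $0<t\le1$.
\end{remark}

\begin{remark}
Since no orientation of $x$ is prescribed, the theorem applies to $-x$. It then gives the same kind of bounds for $\{i:x_i\le ty_i\}$ when $t>\max_i\sigma(v^\T x)v_i/(\delta y_i)$. Furthermore, let $M=A+W-P$, where $P$ is any symmetric matrix with at most $s$ positive eigenvalues, and assume $\delta>0$. Then $K$ has at most $k+s-1$ positive eigenvalues, and the same proof gives (a) for $\kappa_{k+s}(S_t)$, with $t_0=\min_i(Px)_i/(\delta y_i)$.
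\end{remark}

\subsection*{Applications to community detection and graph partitioning}

Newman's method \cite{Newman} selects the nodes where the leading eigenvector of $\MNG$ is nonnegative. On an irregular graph the Perron vector may be far from constant, and one would like a guarantee in terms of the original edge weights. This is obtained by taking $y=\one$ in the lemmas. The hypothesis $c>0$ below can be met by a choice of sign whenever $m_G$ is not an eigenvalue of $A$, because $d^\T x=0$ forces $Ax=m_Gx$.

\begin{corollary}\label{cor:NG}
Let $x$ be a leading eigenvector of $\MNG$ with $c=d^\T x/\vol V>0$. Let $0\le t<c$ and $S=\{i:x_i\ge t\}$. With edge weights $a_{ij}$ and masses $d_i$,
$$
   \kappa_2(S)\ge\Phi\Bigl(\frac{c-t}{x_{\max}-c}\Bigr),\qquad
   \psi(S)\ge\Bigl(\frac{c-t}{x_{\max}-t}\Bigr)^2 .
$$
In particular, every subset $T$ of the cluster $S=\{i:x_i\ge0\}$ satisfies
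$$
   e(T,S\setminus T)\ge\Bigl(\frac{c}{x_{\max}}\Bigr)^2\,\frac{\vol T\,\vol(S\setminus T)}{\vol S}.
$$
\end{corollary}

\begin{proof}
From $\MNG\one=0$ we know that $m_G\ge0$. The matrix $K=A-m_GI$ has at most one positive eigenvalue, and $Kx=cd$. Hence $u=x-c\one$ satisfies $Ku=c\,m_G\one\ge0$. With $y=\one$ and $\ep=c-t$, the upper bound in \eqref{eq:masses} is
$$
   d_i-m_G+\frac{c\,m_G}{c-t}\ge d_i .
$$
As $c$ is a weighted mean of the entries of $x$, we have $x_{\max}\ge c$ and $S\ne\emptyset$. Now use Lemmas \ref{lem:spectral} and \ref{lem:cut} with $\beta$ decreasing to $x_{\max}-c$.
\end{proof}

For the Laplacian, the result says that a level set of a Fiedler vector inherits an explicit fraction of the algebraic connectivity of the whole graph.

\begin{corollary}\label{cor:Fiedler}
Let $x$ be a Fiedler vector of $G$, let $\ep>0$, and suppose that $S=\{i:x_i\ge-\ep\}$ has at least two nodes. Then
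$$
   a(G(S))\ge\Phi(\ep/x_{\max})\,a(G),
$$
and every $T\subseteq S$ satisfies
$$
   e(T,S\setminus T)\ge\Bigl(\frac{\ep}{\ep+x_{\max}}\Bigr)^2a(G)\,\frac{|T|\,|S\setminus T|}{|S|}.
$$
\end{corollary}

\begin{proof}
The matrix $K=A-D+a(G)I$ has one positive eigenvalue, $Kx=0$ and $K\one=a(G)\one$. Apply the two lemmas with $y=\one$, $u=x$, $\beta=x_{\max}>0$ and $\nu_i=a(G)$.
\end{proof}

\section{Optimality of the bounds}\label{sec:sharp}

We now show that both factors in Theorem \ref{thm:main} are optimal. We first build examples with edge weights and node masses, and then turn them into simple regular graphs. Each example is a cycle made of two equal paths and one extra node. The threshold removes that node, and leaves the two paths attached by a single edge.

In this section $y=\one$. An eigenpair of a graph with Laplacian $L$ and masses $\nu_i$ is a nontrivial solution of $(Lf)_i=\lambda\nu_if_i$.

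\begin{lemma}\label{lem:model}
Let $r,\eta>0$, and choose one of the inequalities
\begin{equation}\label{eq:targets}
   \kappa_2(S)<\bigl(\Phi(r)+\eta\bigr)\lambda,\qquad
   \psi(S)<\Bigl(\frac{r^2}{(1+r)^2}+\eta\Bigr)\lambda .
\end{equation}
There is a connected loopless graph $\Gamma$, with positive integer edge weights and masses, whose second smallest eigenvalue $\lambda$ is simple and has an eigenvector $f$ such that $S=\{i:f_i\ge-rf_{\max}\}$ satisfies the chosen inequality.
\end{lemma}

\begin{proof}
\emph{Step 1: a path.} Let $\tau,\alpha,X$ be as in \eqref{eq:XR}. For an integer $N\ge1$ put
$$
   \omega=\frac{\pi}{2N},\qquad \xi=e^{\tau\omega},\qquad \lambda=\xi+\xi^{-1}-2\cos\omega .
$$
Let $L$ be the Laplacian of the path on $0,\dots,N$ in which the edge $\{i-1,i\}$ has weight $\xi^{2i-1}$. Consider the vectors
$$
   f_i=X(i\omega)=\xi^{-i}\sin(i\omega-\alpha),\qquad \phi_i=\xi^{-i}\sin(i\omega).
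$$
Then $f$ is strictly increasing and $f_0=-\sin\alpha=-rf_N$. Define the masses
$$
   \nu_i=\xi^{2i}\quad(0<i<N),\qquad
   \nu_0=\frac{\xi(f_1-f_0)}{\lambda|f_0|},\qquad
   \nu_N=\frac{\xi^{2N-1}(f_N-f_{N-1})}{\lambda f_N}.
$$
If $g_i=\xi^{-i}s_i$ and $0<i<N$, then $(Lg)_i=\xi^i[(\xi+\xi^{-1})s_i-s_{i-1}-s_{i+1}]$. So $f$ and $\phi$ both satisfy the eigenvalue equation for $\lambda$ at the interior nodes. By the choice of $\nu_0$ and $\nu_N$, the vector $f$ satisfies it at the ends too. Since $\phi_0=0$ and $(L\phi)_0=-\sin\omega$, the identity $f^\T L\phi=\phi^\T Lf$ reduces to
$$
   f_N\bigl[(L\phi)_N-\lambda\nu_N\phi_N\bigr]=-\sin\alpha\sin\omega .
$$
As $f_N=\xi^{-N}\cos\alpha$ and $\phi_N=\xi^{-N}$, this says that
$$
   (L\phi)_N+b\phi_N=\lambda\nu_N\phi_N,\qquad b=\tau\xi^{2N}\sin\omega .
$$
The entries $\phi_1,\dots,\phi_N$ are positive. By the Perron--Frobenius theorem, $\lambda$ is the minimum of $(g^\T Lg+bg_N^2)/\sum_i\nu_ig_i^2$ subject to $g_0=0$, and it is attained only at multiples of $\phi$. Consequently, for each $b'>b$,
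\begin{equation}\label{eq:Dirichlet}
   \min_{g\ne0,\ g_0=0}\frac{g^\T Lg+b'g_N^2}{\sum_i\nu_ig_i^2}>\lambda .
\end{equation}

\emph{Step 2: a cycle.} Fix $b'>b$ and a small $s>0$. Take two copies of the path, join the two nodes $N$ by an edge of weight $b'/2$, and join each node $0$ to a new node $o$ by an edge of weight $s^{-1/2}$. Define $\tilde f$, equal on the two copies, by
$$
   \tilde f_o=f_0-s,\qquad \tilde f_0=f_0+s,\qquad \tilde f_i=f_i\quad(i\ge1).
$$
Multiply the weights of the two edges $\{0,1\}$ by $(f_1-f_0)/(f_1-f_0-s)$, and give the nodes $0$ and $o$ the masses
$$
   \tilde\nu_0=\frac{\lambda\nu_0|f_0|-2\sqrt s}{\lambda(|f_0|-s)},\qquad
   \tilde\nu_o=\frac{4\sqrt s}{\lambda(|f_0|+s)} .
$$
These choices make $(\lambda,\tilde f)$ an eigenpair of the resulting graph $\Gamma$. As $s\to0$, the weights and masses on each path tend to those of Step 1.

The eigenvalue problem of $\Gamma$ splits into vectors that are even or odd under the exchange of the two copies. Even vectors correspond to the path $o,0,\dots,N$, with mass $\tilde\nu_o/2$ at $o$. On that path $\tilde f$ changes sign once, so by the oscillation theorem $\lambda$ is its second smallest eigenvalue, and is simple. Odd vectors vanish at $o$, and their energy per copy is the energy on the path plus $s^{-1/2}g_0^2+b'g_N^2$. If an odd eigenvalue were at most $\lambda$ along a sequence $s\to0$, a limit of normalized eigenvectors would vanish at $0$ and contradict \eqref{eq:Dirichlet}. Thus, for small $s$, the second smallest eigenvalue of $\Gamma$ is $\lambda$, and it is simple.

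The threshold $-r\tilde f_{\max}=f_0$ lies strictly between $\tilde f_o$ and $\tilde f_0$. Hence $S$ consists of all nodes except $o$.

\emph{Step 3: the estimates.} The vector equal to $\xi^{-i}$ on one copy and to $-\xi^{-i}$ on the other has mean zero on $S$ with respect to the masses, so its Rayleigh quotient is an upper bound for $\kappa_2(S)$. As $s\to0$ and then $b'\to b$, that quotient tends to
$$
   Q_N=\frac{N(\xi-1)^2/\xi+\tau\sin\omega}{\nu_0+N-1+\nu_N\xi^{-2N}} .
$$
When $N\to\infty$ we have $\lambda\sim(1+\tau^2)\omega^2=\omega^2/\cos^2\alpha$ and $f_1-f_0\sim\omega/\cos\alpha$, whence $\nu_0\sim1/(\tau\omega)$. The numerator of $Q_N$ is asymptotic to $\tau^2\omega\,(\pi/2+1/\tau)$, while $\nu_0+N-1\sim(\pi/2+1/\tau)/\omega$. Therefore
$$
   \limsup_{N\to\infty}\frac{Q_N}{\lambda}\le\frac{\tau^2}{1+\tau^2}=\Phi(r),
$$
and the first inequality in \eqref{eq:targets} can be achieved.

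For the second one take $N=1$. Then $r=\tau\xi$, and
\begin{equation}\label{eq:N1}
   b=r\xi,\qquad \lambda\nu_0=\xi(1+1/r),\qquad \lambda\nu_1=\xi(1+r).
\end{equation}
The cut between the two copies gives $\psi(S)\le b'/(\tilde\nu_0+\nu_1)$, and this bound tends to $b/(\nu_0+\nu_1)=\lambda r^2/(1+r)^2$.

In both cases the eigenvalue is simple, no entry of the eigenvector equals the threshold, and the chosen inequality is strict. All of this persists under small perturbations of the edge weights and masses. We can thus make them rational, and then multiply them by a common denominator.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $r,\eta>0$, and choose one of the inequalities
$$
   a(G(S_t))<\bigl(\Phi(r)+\eta\bigr)\delta,\qquad
   \psi(S_t)<\Bigl(\frac{r^2}{(1+r)^2}+\eta\Bigr)\delta .
$$
There is a simple connected regular graph $G$ for which the leading eigenvalue of $\MNG$ is positive and simple, and the chosen inequality holds, in the notation of Theorem \ref{thm:main}, for a leading eigenvector $x$ and the threshold $t$ given by $(t_0-t)/(t_1-t_0)=r$. Moreover $x$ is a Fiedler vector, $t_0=0$ and $\delta=a(G)$. Hence, for $k=1$, neither factor in Theorem \ref{thm:main} can be increased at any $r>0$, and the same holds for Corollary \ref{cor:Fiedler}.
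\end{theorem}

\begin{proof}
Take $\Gamma,\lambda,f,S$ from Lemma \ref{lem:model}, with weights $w_{ij}$ and masses $\nu_i$. Put $C=2\prod_i\nu_i$, so that the numbers $b_{ij}=Cw_{ij}/\nu_i$ are even integers. Let $\ell$ be a large multiple of $4C\prod w_{ij}$, where the product runs over the edges of $\Gamma$.

Replace each node $i$ by a set $V_i$ of $n_i=\ell\nu_i$ nodes. For each edge $ij$ of $\Gamma$, divide $V_i$ into blocks of size $b_{ji}$ and $V_j$ into blocks of size $b_{ij}$. There are $\ell\nu_i\nu_j/(Cw_{ij})$ blocks on each side. Match them, and join matched blocks completely. In this way each node of $V_i$ gets $b_{ij}$ neighbours in $V_j$. Finally, arrange $V_i$ on a circle and join the nodes at circular distance at most $s_i=\ell/4-\frac12\sum_jb_{ij}$. The resulting graph $G$ is simple, connected, and regular of degree $\ell/2$.

The nonzero Laplacian eigenvalues of the circulant graph $G(V_i)$ have the form
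$$
   4\sum_{m=1}^{s_i}\sin^2(m\vartheta)=2s_i+1-\frac{\sin((2s_i+1)\vartheta)}{\sin\vartheta},
   \qquad \frac{\pi}{n_i}\le\vartheta\le\frac\pi2 .
$$
If $s_i\vartheta\le\pi/2$, then $\sin(m\vartheta)\ge2m/n_i$ and the left side is at least $5s_i^3/n_i^2$. Otherwise $\sin\vartheta>1/s_i$ and the right side exceeds $s_i$. So $a(G(V_i))\to\infty$ as $\ell\to\infty$.

Vectors that are constant on every $V_i$ form an invariant subspace of the Laplacian of $G$, on which its eigenvalues are $C$ times those of $\Gamma$. On the orthogonal complement, the eigenvalues are at least $\min_ia(G(V_i))$. For large $\ell$, therefore, $a(G)=C\lambda$ is simple, and has the eigenvector $x$ that equals $f_i$ on $V_i$.

By regularity, $\MNG$ annihilates $\one$ and agrees with $A$ on $\one^\perp$. For large $\ell$ its leading eigenvalue is thus $m_G=\ell/2-C\lambda>0$, which is simple, with eigenvector $x$. We have $y=\one$, $\delta=C\lambda$, and $t_0=0$ because $d^\T x=0$. For $t=-rt_1$ we get $S_t=\bigcup_{i\in S}V_i$. Lifting a vector or a cut from $S$ to $S_t$ multiplies energies and cut weights by $C\ell$, and masses by $\ell$. Hence $a(G(S_t))\le C\kappa_2(S)$ and $\psi(S_t)\le C\psi(S)$, and \eqref{eq:targets} completes the proof.
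\end{proof}

\begin{remark}
At the critical threshold the subgraph is still connected, but no bound of the form $\psi(S_{t_0})\ge c\,\delta$ holds with an absolute constant $c>0$, and so none holds for $\kappa_2(S_{t_0})$. Indeed, in the construction with $N=1$ the eigenvector is nonnegative exactly at the two copies of node $1$. By \eqref{eq:N1}, the sparsest cut value of that pair is arbitrarily close to $b/\nu_1=\lambda r/(1+r)$. This upper bound passes to the regular graph as above, and $r$ can be arbitrarily small.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Below the critical threshold, the level sets of a leading modularity eigenvector are connected in a quantitative sense. With Perron weights, their algebraic connectivity and their sparsest cut value are at least explicit fractions of $\lambda_1(A+W)-m_G$. These fractions depend only on the relative position of the threshold, and we have found their optimal values.

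Some questions remain. Our extremal examples concern the leading eigenvector and have $v^\T x=0$, so they do not decide whether the constants of Corollary \ref{cor:NG} are optimal. Their degrees are also large, and graphs of bounded degree may obey better estimates. Finally, it would be interesting to have a sharp bound that uses both the position of the threshold and the gap between consecutive eigenvalues, and so links Theorem \ref{thm:main} with the theorem of Lov\'asz.

\end{document}
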